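# ALMOST REVERSIBLE DYNAMICS HAVE ACTION-COORDINATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In action-coordinates, actions translate the latent state and planning reduces to a linear solve. Such coordinates are known to exist when the order of actions is exactly irrelevant, which no physical system guarantees. We prove that it suffices for the order to be almost irrelevant. Suppose that every action sequence with sum zero can be undone with a fraction $\varepsilon$ of the effort it took, up to a fixed slack. If the position space has first Betti number zero and $\varepsilon$ is below an inverse polynomial in the number of actuators, then one global chart makes actions linear up to a relative error proportional to $\varepsilon$, and steering straight in this chart is nearly step-optimal. We assume neither smoothness, full actuation, nor a bound on the conditioning of the dynamics. For a box of actions and a fully actuated system, the least $\varepsilon$ and the least error of a chart agree up to a factor four in every dimension. Without the topological assumption the statement fails, and we show that an almost reversible position space must then be aspherical with a poly-$\mathbb Z$ fundamental group.

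## 1 INTRODUCTION

A world model can spare its planner the search if actions have a simple effect on its latent space (Bowling et al., 2005; Watter et al., 2015). Anonymous (2026) carry this idea to its end. In their *action-coordinates*, an action adds a linear function of itself to the latent, and a step-optimal policy is available in closed form. They prove that a smooth, fully actuated system on a simply connected domain has such coordinates exactly when it is *reversible*, meaning that two consecutive actions have the effect of their sum. An arbitrarily small perturbation destroys this identity. Their method nevertheless works on hardware with backlash and on systems that provably have no action-coordinates. They note that no canonical measure of the distance to having action-coordinates is available, and use a placement-error constant as a proxy (their Section F.1).

We show that existence is stable, and that the proxy, measured in units of control effort, is the right measure. The exact proof does not survive perturbation. It integrates a closed differential form, whereas a small placement error gives no pointwise bound on Lie brackets, and errors summed over a contracting disc grow with its area. Our proof uses feedback instead. It builds a candidate chart from the closed action sequences of the system. If this chart confused two distant states, the geometry of numbers would produce a hidden angle on one of its fibres, and the steering policy would carry that angle to the whole position space.

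Section 2 states the stability theorem, its consequence for control, and the sharp constant. Section 3 describes the position spaces that can occur without the topological assumption. Section 4 shows which assumptions are needed.

### 1.1 Problem formulation

We fix a context and drop it from the notation, since all results apply to each context separately. The position space $\mathcal P$ is a connected $m$-dimensional manifold, possibly with boundary or corners. The action set $\mathcal A\subset\mathbb R^d$ is compact, convex and symmetric with $0$ in its interior, and $|\cdot|$ is the norm with unit ball $\mathcal A$. The dynamics $f\colon\mathcal P\times\mathcal A\to\mathcal P$ is locally Lipschitz, satisfies $f(s,0)=s$, and can steer every state to every other one.

A *word* $w=a_{1:n}$ is a finite action sequence, and $s\cdot w$ is the state to which it leads from $s$. Its *net action* and its *effort* are
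$$\Sigma w:=\sum_i a_i,\qquad |w|:=\sum_i|a_i|.$$
It is a *loop at $s$* if $s\cdot w=s$. We write $\operatorname{dist}(s,s')$ for the infimal effort of a word from $s$ to $s'$, and $U(s,R):=\{s':\operatorname{dist}(s,s')<R\}$.

**Definition 1** (Almost reversible dynamics). The dynamics is *$(\varepsilon,\beta)$-reversible* if for every state $s$ and every word $w$ with $\Sigma w=0$ there is a *repair word* $c$ from $s\cdot w$ to $s$ with
$$|c|\le\varepsilon|w|+\beta .$$
The *placement constant* $\varepsilon_f$ is the infimum of all $\varepsilon$ for which this holds with $\beta=0$.

The definition refers to no coordinates on $\mathcal P$. Reversible dynamics have $\varepsilon_f=0$. Remark 1 relates $\varepsilon_f$ to the linear placement errors of Schmähling et al. (2026).

### 1.2 Systems

Three kinds of imperfection fit Definition 1.

The first is a state-dependent gain. Let a planar system follow $\dot s=\mathrm{Rot}(\vartheta(s))\,a$ for one time unit, with $\vartheta(s)=\frac\alpha2\log(1+\|s\|_2^2)$. Its actuators turn through every angle, yet $\varepsilon_f=O(\alpha)$, by Lemma 7 applied to $g(s)=\mathrm{Rot}(-\vartheta(s))s$.

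The second is hysteresis. A motor that drags a load through a gap of width $b$ is $(0,O(b))$-reversible on the space of motor and load positions.

The third is a small drift, which Remark 2 covers.

### 1.3 Related work

The closest result is Theorem 1 of Anonymous (2026), whose existence statement is the case $\varepsilon=\beta=0$ of ours for smooth, fully actuated systems. We take from them the notions of chart and gain, the gauge norm, and the policy. Rampazzo & Sussmann (2007) treat exact commutation for Lipschitz vector fields.

Whether approximate solutions of an algebraic identity lie near exact ones is Ulam's stability question, studied for homomorphisms by Hyers (1941) and Kazhdan (1982). Relative errors of our type appear in the theory of twisted sums of Banach spaces (Kalton & Peck, 1979). Stability of commutation has been studied for permutations (Becker & Mosheiff, 2021) and for unitaries (Lubotzky & Salomon, 2026). There the metric is given and invariant, whereas ours is produced by the dynamics and is not preserved by it.

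In geometry, compact almost flat manifolds are covered by nilmanifolds (Gromov, 1978; Ruh, 1982), and Ghanaat (1989) proved the version for almost commuting frames. These theorems assume pointwise bounds on curvature or brackets. The intrinsic Reifenberg theorem (Cheeger & Colding, 1997) needs no such bounds, but it assumes that the space does not collapse and yields bi-Hölder charts. We derive non-collapsing from topology and obtain a bi-Lipschitz chart.

Our tools are rotation sets (Misiurewicz & Ziemian, 1989), the action potential of Mañé (1997), maximal dissociated sets as in Chang (2002), and Khinchin's flatness theorem with the bound of Kannan & Lovász (1988). The tracking argument of Section B is an approximate homotopy lifting in the spirit of Coram & Duvall (1977). Example 3 adapts an argument of Kislyakov (1975).

## 2 APPROXIMATE ACTION-COORDINATE SYSTEMS

All proofs for this section are in Section A.

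### 2.1 Definition and stability

For a gain $B\in\mathbb R^{\ell\times d}$ of rank $\ell$, let $\|z\|_B:=\min\{|a|:Ba=z\}$.

**Definition 2** (Defect). A chart $g\colon\mathcal P\to\mathbb R^\ell$ with gain $B$ has *defect* at most $\eta$ if
$$\|g(f(s,a))-g(s)-Ba\|_B\le\eta|a|\qquad\text{for all }s\in\mathcal P,\ a\in\mathcal A .$$
The pair $(g,B)$ is *full* if $\ell=d$.

Action-coordinate systems are the pairs of defect zero. A small defect alone is not enough for control, because a chart may ignore part of the state. The second inequality below excludes this, and it is the main content of the theorem.

**Theorem 1** (Stability). *There is an absolute constant $c$ such that the following holds with $C:=(2d)^c$. Let $H_1(\mathcal P;\mathbb Q)=0$ and let $f$ be $(\varepsilon,\beta)$-reversible with $C\varepsilon\le\frac1{10}$. Then there are $0\le\ell\le d$, a gain $B$ of rank $\ell$ and a chart $g\colon\mathcal P\to\mathbb R^\ell$ such that, for all states $s,s'$ and all words $w$,*
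$$\|g(s\cdot w)-g(s)-B\,\Sigma w\|_B\le C\varepsilon|w|+C\beta,\tag{1}$$
$$\operatorname{dist}(s,s')\le(1+C\varepsilon)\,\|g(s')-g(s)\|_B+C\beta.\tag{2}$$
*If $\beta=0$, then $g$ is a homeomorphism onto $\mathbb R^\ell$, and $\ell=m$.*

Every simply connected $\mathcal P$ qualifies. The constants do not depend on the size of $\mathcal P$, on $m$, or on any Lipschitz constant of $f$. The slack in (1) is paid once per word and does not accumulate along a trajectory.

Conversely, (1) and (2) imply Definition 1 with both parameters multiplied by $O(C)$. Almost reversibility therefore characterizes these systems.

### 2.2 Anchoring and control

Given a target $s^*$, put $z:=g(s)-g(s^*)$. The *straight policy* applies an action of least norm with $Ba=-z/\max\{1,\|z\|_B\}$. For full pairs it is the closed-form policy of Anonymous (2026).

**Corollary 1** (Near step-optimality). *In Theorem 1, assume also $C\beta\le\frac1{10}$. Let $N$ be the least number of steps in which any word leads from $s$ to $s^*$. For every $j\ge0$, after at most*
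$$\bigl(1+3C(\varepsilon+\beta)\bigr)N+2+j$$
*steps the straight policy is within distance $2(C\varepsilon)^j+3C\beta$ of $s^*$, and it stays there.*

The relative error $\varepsilon$ thus costs a small fraction of time and no final precision. Only the slack $\beta$ sets a floor.

### 2.3 The optimal defect

Let $\eta_f$ be the infimal defect of a full pair, and define the *loop constant*
$$\lambda_f:=\sup\bigl\{|\Sigma w|/|w|:\ w\text{ is a loop of positive effort}\bigr\}.$$

**Theorem 2** (Sharp constant). *Let $\mathcal A=[-1,1]^d$, $m=d$, $H_1(\mathcal P;\mathbb Q)=0$ and $C\varepsilon_f<\frac1{10}$. Then*
$$\frac{\varepsilon_f}{1+\varepsilon_f}\le\eta_f\le4\varepsilon_f .$$
*If every action is undone by its negative, as in flow-generated dynamics, then $\eta_f=\lambda_f\le\varepsilon_f(1+5\varepsilon_f)$.*

In the second case, the placement constant and the least worst-case error of any full chart agree to first order, in every dimension. This supplies the measure that Anonymous (2026) found missing.

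## 3 POSITION SPACES OF ALMOST REVERSIBLE DYNAMICS

Theorem 1 already limits which systems can be almost reversible. A system on $\mathbb R^m$ with $d<m$ actuators has $\varepsilon_f\ge1/(10C)$. So has every system on a sphere of dimension at least two or on the rotation group $SO(3)$, however its actuators are designed.

For general $\mathcal P$, exact reversibility yields a transitive action of $\mathbb R^d$, so $\mathcal P$ is a torus times a vector space. Almost reversibility allows more, but not much more. A group is *poly-$\mathbb Z$* if it has a finite subnormal series with infinite cyclic quotients.

**Theorem 3** (Topology). *For every action set $\mathcal A$ there is an $\varepsilon_0>0$ with the following property. If $\varepsilon_f<\varepsilon_0$, then $\pi_k(\mathcal P)=0$ for all $k\ge2$, and $\pi_1(\mathcal P)$ is poly-$\mathbb Z$.*

The proof is in Section B. The group need not be abelian or even nilpotent, since every orientable torus bundle over the circle carries dynamics with arbitrarily small placement constant (Example 1).

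## 4 ABLATIONS ON ASSUMPTIONS

We remove one assumption at a time. The constructions are in Section C.

**Topology.** There are systems on the two-dimensional torus with arbitrarily small $\varepsilon_f$ for which every full pair has defect at least $\frac13$, even on the universal cover (Example 1). Allowing angles as latent coordinates therefore does not restore stability, although it does in the exact theory.

**Long words.** Exact reversibility can be tested on pairs of actions, but approximate reversibility cannot. There are systems on $\mathbb R^3$ in which two consecutive actions differ from their sum by an arbitrarily small relative error, while every full pair has defect close to $1$ or larger (Example 2).

**The box.** For a Euclidean ball of actions, $\eta_f/\varepsilon_f$ can be as large as a constant times $\sqrt{\log d}$ (Example 3). The dimension-free constant of Theorem 2 depends on the shape of $\mathcal A$, and the constant in (1) has to grow with $d$.

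## 5 CONCLUSION AND LIMITATIONS

Action-coordinates and their policy survive small failures of reversibility, with a loss that is linear in the placement constant. Our results concern existence and control. They do not say that an encoder can learn the chart from finitely many observations. Definition 1 is a worst-case condition, so travel limits and obstacles violate it. We have not optimized the exponent $c$, and the threshold of Theorem 3 comes from compactness and is not explicit. We do not know whether the threshold in Theorem 2 can be made independent of $d$.

## A MATHEMATICAL DETAILS FOR SECTION 2

We write $X\lesssim Y$ if $X\le(2d)^{c'}Y$ for an absolute constant $c'$. Up to the proof of Theorem 1, $f$ is $(\varepsilon,\beta)$-reversible and $\varepsilon$ is at most a sufficiently large absolute power of $1/(2d)$. Sections A.1 and A.2 make no assumption on the homology of $\mathcal P$.

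For $v\in\mathbb R^d$, a *straight word* $\langle v\rangle$ consists of equal actions with sum $v$, so its effort is $|v|$. Every word traces a path in $\mathcal P$, along which the action $a$ is executed as $\tau\mapsto f(s,\tau a)$, $0\le\tau\le1$.

### A.1 Return words and continuity

**Lemma 1** (Straightening). *Let $w$ lead from $s$ to $s'$ and put $e:=5\varepsilon|w|+3\beta$. There are a return word $\bar w$ from $s'$ to $s$ and a word $w^\sharp$ from $s$ to $s'$, both of effort at most $|\Sigma w|+e$, with*
$$|\Sigma\bar w+\Sigma w|\le e,\qquad|\Sigma w^\sharp-\Sigma w|\le e .$$

*Proof.* The word $w\langle-\Sigma w\rangle$ has net action zero and effort at most $2|w|$. It therefore has a repair word $c$ with $|c|\le2\varepsilon|w|+\beta$. Put $\bar w:=\langle-\Sigma w\rangle c$. Let $w^\sharp$ be the return word of $\bar w$, whose repair word satisfies $|c'|\le2\varepsilon(|w|+|c|)+\beta$. All errors in the statement are at most $|c|+|c'|\le e$. □

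**Lemma 2** (Automatic continuity). *There is an absolute constant $C_0$ such that $U(z,\rho)$ is a neighbourhood of $z$ for every state $z$ and every $\rho>C_0\beta$.*

*Proof.* Put $\rho':=\rho/12$ and let $R\ge\rho'$. Consider two words from the same state, of effort less than $R$, whose net actions differ by at most $R/10$. Following the return word of one by the other and straightening shows that their endpoints are less than $R/2$ apart. Hence every ball of radius $R$ is covered by finitely many balls of radius $R/2$. By reachability, $\mathcal P$ is covered by countably many balls of radius $\rho'$.

Each ball is a countable union of compact sets, because $f$ is continuous and $\mathcal A$ is compact. By Baire's theorem, every non-empty open set $O$ contains a non-empty open set $O'$ that lies in a single ball of radius $\rho'$. Any two states in $O'$ are then less than $3\rho'$ apart.

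Let $O$ be an open neighbourhood of $z$ and let $w$ lead from $z$ into $O'$. The set $O'':=\{z':z'\cdot w\in O'\}$ is an open neighbourhood of $z$. To reach $z'\in O''$ from $z$, apply $w$, move to $z'\cdot w$, and apply the return word that leads back to $z'$. The net actions of the first and last part nearly cancel, so Lemma 1 gives $\operatorname{dist}(z,z')\le4\rho'+|w|/2$.

Taking $O=\mathcal P$ shows that some $U(z,R)$ is a neighbourhood of $z$. If $O\subset U(z,R)$, we can choose $|w|<R$ and obtain $O''\subset U(z,R/2+5\rho')$. Iterating brings the radius below $12\rho'$. □

### A.2 The chart and its policy

The *rotation set* $\mathcal R\subset\mathcal A$ is the closure of the set of all $\Sigma w/t$, where $w$ is a loop at any state and $t\ge|w|$ is positive.

Fix a state $x$. One can travel from $x$ to any loop, repeat it, and come back. Hence, as $t\to\infty$, every $t\lambda$ with $\lambda\in\mathcal R$ is within $o(t)$ of the net action of a loop at $x$ of effort at most $t$. This holds uniformly in $\lambda$ by compactness. Concatenating such loops shows that $\mathcal R$ is convex, and it contains $0$.

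Concatenating one such loop with the return word of another and straightening gives the following, for $k\ge1$ and uniformly in $\mu\in k\mathcal R-k\mathcal R$. There is a loop $w$ at $x$ with
$$|w|\le t(|\mu|+20k\varepsilon)+o(t),\qquad|\Sigma w-t\mu|\le20k\varepsilon t+o(t).\tag{3}$$

**Lemma 3** (Null actions). *There is a subspace $V\subset\mathbb R^d$ with two properties.*

*(a) Every point of $\mathcal R$ has distance $\lesssim\varepsilon$ from $V$.*

*(b) For every state $x$ and all large $t$, every $v\in V$ with $|v|\le t$ is within $t/100$ of the net action of a loop at $x$ of effort at most $2t$.*

*Proof.* By John's theorem there is a Euclidean norm with $|a|\le|a|_2\le\sqrt d\,|a|$. Choose $k\ge0$ and $\lambda_1,\dots,\lambda_k\in\mathcal R$ to maximize $2^k$ times the $k$-dimensional volume they span, where the empty family has volume $1$. Let $V$ be their span. Maximality has three consequences:

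- Adding a vector does not help, so every $\lambda\in\mathcal R$ has Euclidean distance at most $\frac12$ from $V$.
- Exchanging a vector does not help, so the orthogonal projection of $\lambda$ to $V$ has coefficients in $[-1,1]$.
- Removing a vector does not help, so each $\lambda_i$ has Euclidean distance at least $\frac12$ from the span of the others.

For (a), let $\mu$ be the component of $\lambda\in\mathcal R$ orthogonal to $V$. Then $\mu\in(d+1)\mathcal R-(d+1)\mathcal R$. Put $e:=20(d+1)\varepsilon$. Letting $t\to\infty$ in (3) gives a $\mu'\in(|\mu|+e)\mathcal R$ with $|\mu'-\mu|\le e$. The Euclidean distance of $\mu'$ from $V$ is at least $|\mu|_2-\sqrt d\,e$ and at most $\frac12(|\mu|_2+e)$. Hence $|\mu|_2\le(2\sqrt d+1)e$.

For (b), a vector of $V$ of norm at most $1$ has coefficients of size at most $2\sqrt d$. Apply (3) with $2d^{3/2}$ in place of $k$. □

By Auerbach's lemma, we can choose a gain $B$ with kernel $V$ such that $\|z\|_\infty\le\|z\|_B\le\|z\|_1$. It has a linear right inverse $\sigma$ with $|\sigma z|\le d\|z\|_B$.

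**Lemma 4** (Chart). *There are $\eta\lesssim\varepsilon$, $\beta'\lesssim\beta$ and $g\colon\mathcal P\to\mathbb R^\ell$ such that, for all $s$ and $w$,*
$$\|g(s\cdot w)-g(s)-B\,\Sigma w\|_B\le\eta|w|+\beta'.\tag{4}$$

*Proof.* Let $\varphi$ be a row of $B$, so that $|\varphi(a)|\le|a|$. By Lemma 3(a), there is an $\eta_0\lesssim\varepsilon$ with $|\varphi(\Sigma w)|\le\eta_0|w|$ for every loop. Fix a state $x_0$ and put
$$h(s):=\sup\{\varphi(\Sigma w)-\eta_0|w|:\ x_0\cdot w=s\}.$$
This is finite, because a fixed word from $s$ to $x_0$ closes every competitor to a loop. By construction, $h(s\cdot w)-h(s)\ge\varphi(\Sigma w)-\eta_0|w|$. Applying this also to $\bar w=\langle-\Sigma w\rangle c$ gives
$$|h(s\cdot w)-h(s)-\varphi(\Sigma w)|\le\eta_0|w|+(1+\eta_0)|c|,\qquad|c|\le2\varepsilon|w|+\beta.\tag{5}$$
Take these functions as the coordinates of $g$. □

For a state $x$, define the thickened fibres
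$$F_t:=\{z:\|g(z)-g(x)\|_B\le t\}.$$
When $x$ is fixed, we translate $g$ so that $g(x)=0$.

**Lemma 5** (Bounded fibres). *For every $x$ and all large $t$, we have $F_t\subset U(x,3t)$.*

*Proof.* Let $\rho:=\operatorname{dist}(x,z)$ be large, and let $w$ lead from $x$ to $z$ with $|w|\le1.5\rho$. Write $\Sigma w=v+\mu$ with $v\in V$ and $|\mu|=\|B\,\Sigma w\|_B$. Then $|v|\le3\rho$, and (4) gives $|\mu|\le\|g(z)\|_B+\eta|w|+\beta'$. Precede $w$ by the loop that Lemma 3(b) provides for $-v$, and straighten. This gives $\rho\le\|g(z)\|_B+\rho/2$. Hence $\operatorname{dist}(x,z)\le\max\{2\|g(z)\|_B,\rho_0\}$ for a constant $\rho_0$ and all $z$. □

**Lemma 6** (Feedback retraction). *Let $t>100(C_0\beta+\beta')$. There is a continuous map $\Phi\colon\mathcal P\to\mathcal P$, homotopic to the identity through maps that fix $F_{t/2}$ pointwise, such that every compact set is mapped into $F_{2t}$ by some iterate of $\Phi$.*

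*Proof.* By Lemma 2 and (4), every state has a neighbourhood on which $g$ stays within $t/10$ of its value there. A partition of unity gives a continuous $\hat g$ within $t/10$ of $g$. Let $y(z)$ be the vector in the direction of $\hat g(z)$ whose norm is $\min\{t,(\|\hat g(z)\|_B-t)_+\}$. Put
$$\Phi(z):=z\cdot\langle-\sigma y(z)\rangle,$$
where the straight word always has $\lceil dt\rceil$ steps. This map is continuous, $y$ vanishes on $F_{t/2}$, and scaling $y$ to zero gives the homotopy. By (4),
$$\|g(\Phi(z))\|_B\le\max\{1.2\,t,\ \|g(z)\|_B-0.7\,t\}.$$
The claim follows, since $g$ is bounded on compact sets. □

### A.3 Proofs

We use the flatness theorem in the following form (Kannan & Lovász, 1988). There is an absolute constant $c_0\ge1$ such that, for every convex body $\mathcal K\subset\mathbb R^n$ that contains no integer point, some non-zero $y\in\mathbb Z^n$ satisfies
$$\max_{k\in\mathcal K}y\cdot k-\min_{k\in\mathcal K}y\cdot k\le c_0n^2 .$$

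**Proposition 1** (A long fibre carries an angle). *There are $K,K'\lesssim1$ with the following property. Let $\varepsilon\le1/K'$, and suppose that $F_t\not\subset U(x,Kt)$ for some state $x$ and some $t>K'\beta$. Then $H_1(\mathcal P;\mathbb Q)\neq0$.*

*Proof.* Given $K$, let $n_0$ be the largest integer with $2^{n_0}\le(1+20n_0K)^d$, and put $\omega:=c_0n_0^2$. Since $n_0=O(d\log(dK))$, we can fix $K\lesssim1$ with $K\ge10^5\omega$.

Each step below involves at most $K^2$ words, of total effort at most $K^4t$. We choose $K'\lesssim1$ so large that Lemma 6 applies, and that in each step the errors from Lemma 1 and from (4) add up to at most $t/10$.

By Lemma 5, the inclusion $F_t\subset U(x,Kt)$ holds for large $t$. After doubling $t$ several times, we may assume that it fails for $t$ and holds for $2t$. With $D:=Kt$, we then have
$$F_{2t}\subset U(x,2D),\qquad\operatorname{dist}(x,z_*)\ge D\quad\text{for some }z_*\in F_t .$$
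For every $z\in F_{2t}$, fix a word $u_z$ from $x$ to $z$ of effort less than $2D$, with $u_x$ empty. Write $u_*:=u_{z_*}$.

*Step 1: few loops generate all others.* Let $S$ be the set of net actions of loops at $x$ of effort at most $10D$. Choose a maximal list $\lambda_1,\dots,\lambda_n\in S$ whose $2^n$ subset sums are pairwise more than $t$ apart. These sums lie in a ball of radius $10nD$, so comparing volumes gives $n\le n_0$. By maximality,
$$\text{every }\lambda\in S\text{ is within }t\text{ of }\textstyle\sum_ik_i\lambda_i\text{ for some }k\in\{-1,0,1\}^n.\tag{6}$$

*Step 2: $\Sigma u_*$ is close to a real combination.* Since $z_*\in F_t$, (4) gives a $v\in V$ with $|\Sigma u_*-v|\le2t$, and $|v|\le3D$. Put $z_0:=x$ and $z_{j+1}:=z_j\cdot\langle v\rangle$ for $0\le j<100$. As $Bv=0$, all these states lie in $F_{2t}$.

The words $u_{z_j}\langle v\rangle\bar u_{z_{j+1}}$ are loops at $x$ of effort at most $10D$. Their net actions telescope, and their average is within $t/10$ of $v-\Sigma u_{z_{100}}/100$. Applying (6) to each of them gives a $\theta\in[-1,1]^n$ with
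$$\Bigl|\Sigma u_*-\sum_i\theta_i\lambda_i\Bigr|\le\frac D{50}+4t\le\frac D{20}.$$

*Step 3: it is not close to an integer combination.* Put $N:=10^4\omega$ and
$$\mathcal K:=\Bigl\{k\in\mathbb R^n:\ \Bigl|\sum_ik_i\lambda_i\Bigr|\le\frac D{10},\ \|k\|_\infty\le N\Bigr\}.$$
Suppose that $\theta+\mathcal K$ contains an integer point $k$. For each $i$, run the return word of the $i$-th loop $k_i$ times if $k_i>0$, and the loop itself $|k_i|$ times otherwise. Then apply $u_*$. The resulting word leads from $x$ to $z_*$ and has net action of norm at most $D/20+D/10+t/10$. Lemma 1 gives $\operatorname{dist}(x,z_*)<D$, a contradiction. So $n\ge1$, and $\theta+\mathcal K$ contains no integer point.

*Step 4: an approximate character.* The flatness theorem gives a non-zero $y\in\mathbb Z^n$ with $|y\cdot k|\le\omega$ on $\mathcal K$. Embed $\mathbb R^n$ by $k\mapsto(\sum_ik_i\lambda_i,k)$ into $\mathbb R^d\times\mathbb R^n$, with the norm $\max\{10|a|/D,\|k\|_\infty/N\}$. The Hahn–Banach theorem gives a linear functional $\xi$ on $\mathbb R^d$ and a vector $\zeta\in\mathbb R^n$ with
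$$\xi(\lambda_i)=y_i-\zeta_i,\qquad\frac D{10}\|\xi\|+N\|\zeta\|_1\le\omega .$$
Thus $\|\zeta\|_1\le10^{-4}$ and $t\|\xi\|\le10^{-4}$. By (6), $\xi(\lambda)$ is within $2\cdot10^{-4}$ of an integer for every $\lambda\in S$. Since $y\ne0$, we also have $|\xi(\lambda_i)|\ge0.99$ for some $i$.

*Step 5: the angle.* For $z\in F_{2t}$ put $\chi_0(z):=\xi(\Sigma u_z)\in\mathbb R/\mathbb Z$. Suppose that a word $w$ of effort at most $5D$ joins $z$ to $z'$, both in $F_{2t}$. Then $u_zw\bar u_{z'}$ is a loop of effort at most $10D$, so $\chi_0(z')-\chi_0(z)$ is within $3\cdot10^{-4}$ of $\xi(\Sigma w)$ modulo $1$.

By Lemma 2, every point of $F_{2t}$ therefore has a relative neighbourhood on which $\chi_0$ stays within $4\cdot10^{-4}$ of its value there. Averaging $e^{2\pi i\chi_0}$ with a partition of unity and normalizing gives a continuous $\chi\colon F_{2t}\to\mathbb R/\mathbb Z$ within $4\cdot10^{-4}$ of $\chi_0$.

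Now let the whole path of such a word $w$ lie in $F_{2t}$. Along the path, the change of a lift of $\chi$ minus $\xi$ of the net action so far is continuous, starts at $0$, and is always within $1/100$ of an integer. Hence the lift changes by $\xi(\Sigma w)$ up to an error of $1/100$.

*Step 6: an essential loop.* Take $i$ as in Step 4. The $i$-th loop followed by three copies of $\langle-\lambda_i/3\rangle$ has net action zero. Let $c$ be its repair word. The three straight words followed by $c$ form a loop $\gamma$ at $x$.

Since $\lambda_i$ is the net action of a loop, (4) gives $\|B\lambda_i\|_B\le t/10$. By (4) again, the path of $\gamma$ lies in $F_{t/2}$. Step 5, applied to its four pieces, shows that the winding number of $\chi$ along $\gamma$ is within $0.05$ of $-\xi(\lambda_i)$. It is therefore not zero.

Suppose that a non-zero multiple of $\gamma$ bounds a singular $2$-chain in $\mathcal P$. An iterate of the map $\Phi$ from Lemma 6 moves this chain into $F_{2t}$ and fixes its boundary. The winding number of $\chi$ along $\gamma$ would then vanish. So $\gamma$ is non-zero in $H_1(\mathcal P;\mathbb Q)$. □

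*Proof of Theorem 1.* Lemma 4 gives (1). Proposition 1 gives, for all states $x$ and $z$,
$$\operatorname{dist}(x,z)\le K\bigl(\|g(z)-g(x)\|_B+K'\beta\bigr).$$
Given $s$ and $s'$, choose $v$ with $Bv=g(s')-g(s)$ and $|v|=\|g(s')-g(s)\|_B$. Put $x:=s\cdot\langle v\rangle$. By (4), $\|g(s')-g(x)\|_B\le\eta|v|+\beta'$. Hence
$$\operatorname{dist}(s,s')\le|v|+K(\eta|v|+\beta'+K'\beta),$$
which is (2) for a large enough $c$.

Let $\beta=0$. Since $f$ is locally Lipschitz and $f(s,0)=s$, words of small effort stay close to their starting point. Together with Lemma 2, this shows that the balls $U(s,\rho)$ form a neighbourhood basis of $s$. By (1) and (2), $g$ is a homeomorphism onto its image.

On the ball $\|z\|_B\le1/d$, the continuous map $z\mapsto g(f(s,\sigma z))-g(s)$ differs from the identity by at most $1/(2d)$. By Brouwer's theorem, the image of $g$ contains the ball of radius $1/(2d)$ around each of its points. So $g$ is onto, and $\ell=m$ by invariance of dimension. □

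*Proof of Corollary 1.* Put $\kappa:=C(\varepsilon+\beta)\le\frac15$. By (1), the initial latent satisfies $\|z\|_B\le(1+C\varepsilon)N+C\beta$. While $\|z\|_B\ge1$, each step reduces this norm by at least $1-\kappa$. It is therefore at most $1$ after at most $(1+3\kappa)N+2$ steps. From then on, each step leads to a latent of norm at most $C\varepsilon\|z\|_B+C\beta$. After $j$ or more further steps, the norm is at most $(C\varepsilon)^j+\frac{10}9C\beta$. Now apply (2). □

**Lemma 7** (Converse). *If a continuous injective chart with gain $I$ has defect $\eta<1$, then $\varepsilon_f\le\eta/(1-\eta)$.*

*Proof.* For $|z|\le1-\eta$, the map $a\mapsto z+a-g(f(s,a))+g(s)$ sends $\mathcal A$ to itself. A fixed point moves the latent by exactly $z$ and has $|a|\le|z|/(1-\eta)$. By subdivision, every latent displacement $z$ is achieved with effort at most $|z|/(1-\eta)$. A word with net action zero displaces the latent by at most $\eta|w|$. Undoing this displacement restores the state, since $g$ is injective. □

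*Proof of Theorem 2.* Replacing a full pair $(g,B)$ by $(B^{-1}g,I)$ preserves its defect, so we take all gains to be $I$. Summing the defect along a loop gives $\lambda_f\le\eta_f$. Fix $\varepsilon>\varepsilon_f$ with $C\varepsilon\le\frac1{10}$. Since $m=d$, the chart $g_0$ of Theorem 1 is full. Hence $\lambda_f\le\frac1{10}$.

Let $w$ be a loop. Its return word $\langle-\Sigma w\rangle c$ is also a loop, and $|c|\le\varepsilon(|w|+|\Sigma w|)\le\varepsilon(1+\lambda_f)|w|$. Therefore $|\Sigma w|-|c|\le\lambda_f(|\Sigma w|+|c|)$. Dividing by $|w|$ and taking the supremum gives
$$\lambda_f(1-\lambda_f)\le\varepsilon(1+\lambda_f)^2 .$$
For $\lambda_f\le\frac1{10}$ this implies $\lambda_f\le\varepsilon(1+3.5\lambda_f)\le1.35\varepsilon$, and so $\lambda_f\le\varepsilon(1+5\varepsilon)$.

Apply the construction of Lemma 4 to the $d$ coordinate functionals, with $\eta_0=\lambda_f$. The norm is the maximum norm, so (5) bounds the defect by $\lambda_f+2\varepsilon(1+\lambda_f)\le4\varepsilon$. If every action is undone by its negative, then $c$ can be taken empty for one-action words, and the defect is at most $\lambda_f$. Letting $\varepsilon\downarrow\varepsilon_f$ proves the upper bounds.

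Finally, let $g$ be any full chart of defect $\eta\le\frac12$. It is continuous by Lemma 2. Between two states, the increments of $g$ and $g_0$ differ by at most $0.6$ times their distance, which by (2) is at most $0.66$ times the increment of $g_0$. So $g$ is injective, and Lemma 7 gives $\eta\ge\varepsilon_f/(1+\varepsilon_f)$. □

### A.4 Remarks

*Remark 1* (Linear placement errors). Schmähling et al. (2026) bound the Euclidean distance between $s\cdot w$ and $f(s,\Sigma w)$ by $L_f|w|$ whenever $\Sigma w\in\mathcal A$. If $\operatorname{dist}(s,s')\le M\|s-s'\|_2$ for all states, the case $\Sigma w=0$ gives $\varepsilon_f\le ML_f$. Unlike $L_f$, the constant $\varepsilon_f$ does not change when positions are reparametrized.

*Remark 2* (Drift). Let a command be a pair $(a,\tau)$ with $|a|\le\tau\le1$, meaning that the input $a/\tau$ is held for time $\tau$. Let the effort of a word be its total duration. The state may then move under the zero input, and only the command $(0,0)$ leaves it fixed. Theorem 1 and its proof hold unchanged, with $\tau=|a|$ in straight words. The proof uses only that commands form a compact set and can be scaled to zero, that net action and effort are additive with $|\Sigma w|\le|w|$, and that straight words exist.

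## B PROOF OF THEOREM 3

Here $\beta=0$, and constants in $O(\cdot)$ depend only on $d$. For a closed subgroup $\Lambda\subset\mathbb R^d$, write $|v|_\Lambda$ for the distance from $v$ to $\Lambda$.

**Lemma 8** (Local model). *For every $\delta>0$ there are $\varepsilon_0>0$ and $M$, depending only on $\delta$ and $\mathcal A$, with the following property. Let $f$ be $(\varepsilon_0,0)$-reversible, let $x$ be a state and let $R>0$. Then there are $r\in[R/M,R]$ and a closed subgroup $\Lambda$, whose components are at least $r$ apart, such that*
$$\bigl|\operatorname{dist}(x,x\cdot w)-|\Sigma w|_\Lambda\bigr|\le\delta r\qquad\text{whenever }|w|\le100\,dR .$$

*Proof.* Otherwise there are counterexamples $(f_n,x_n,R_n)$ with $\varepsilon_0=1/n$ and $M=n$. Put $h_n(v):=\operatorname{dist}(x_n,x_n\cdot\langle R_nv\rangle)/R_n$.

By Lemma 1, two words from $x_n$ of effort $O(R_n)$ whose net actions differ by $R_n\mu$ end within $(|\mu|+o(1))R_n$ of each other. So a subsequence of $h_n$ converges locally uniformly to a $1$-Lipschitz function $h$. Moreover, uniformly over such words,
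$$\operatorname{dist}(x_n,x_n\cdot w)/R_n=h(\Sigma w/R_n)+o(1).$$

The closed set $\Lambda:=h^{-1}(0)$ consists exactly of the limits of $\Sigma w_n/R_n$ for loops $w_n$ at $x_n$ of effort $O(R_n)$. Concatenation and return words make it a subgroup. The Lipschitz bound gives $h(v)\le|v|_\Lambda$. Closing $\langle R_nv\rangle$ by the return word of a nearly shortest word to its endpoint gives $|v|_\Lambda\le h(v)$.

The components of a closed subgroup are separated by some $r_0\in(0,1]$. So $R_n\Lambda$ and $r=r_0R_n$ satisfy the claim for large $n$, a contradiction. □

Take $\delta$ small, and decrease $\varepsilon_0$ to at most $\delta/M$. Let $V_\Lambda$ be the identity component of $\Lambda$. The space $T:=\mathbb R^d/\Lambda$ has universal cover $\mathbb R^d/V_\Lambda$ and free abelian fundamental group $\Gamma:=\Lambda/V_\Lambda$.

For $z\in U(x,10dR)$, choose a word $u_z$ from $x$ to $z$ of effort less than $10dR$. As in Step 5 above, Lemma 8 applied to the loops $u_zw\bar u_{z'}$ and Lemma 2 show that $z\mapsto\Sigma u_z\bmod\Lambda$ is within $O(\delta r)$ of a continuous map $q\colon U(x,10dR)\to T$. For states in this ball and $|w|\le R$, it satisfies
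$$q(z\cdot w)=q(z)+\Sigma w+O(\delta r),\qquad\operatorname{dist}(x,z)=|q(z)|_\Lambda+O(\delta r).\tag{7}$$

**Lemma 9** (Tracking). *Let $Q$ be a compact connected polyhedron and let $u\colon Q\to U(x,R)$ be continuous. Suppose that $q\circ u$ has a lift $p\colon Q\to\mathbb R^d/V_\Lambda$ that takes a value of norm at most $2R$. Then $u$ is homotopic to a map into $U(x,O(\delta r))$. Points with $p=O(\delta r)$ stay in such a ball throughout the homotopy.*

*Proof.* Let $\Gamma_0\subset\Gamma$ be generated by the elements of norm at most $5R$. By (7), $p$ stays within $2R$ of $\Gamma$, and by connectedness it stays within $2R$ of $\Gamma_0$. Every point of the span of $\Gamma_0$ is within $2.5dR$ of $\Gamma_0$. Hence the reference maps $p_j:=(1-j/J)p$, $0\le j\le J$, stay within $5dR$ of $\Gamma$. Choose $J$ so large that consecutive ones differ by at most $\delta r$.

Let $\sigma$ be a linear right inverse, of norm at most $d$, of the quotient map onto $\mathbb R^d/V_\Lambda$. Starting from $u_0:=u$, put
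$$u_{j+1}:=u_j\cdot\bigl\langle\sigma\bigl(p_{j+1}-q(u_j)\bigr)\bigr\rangle .$$
Here a small element of $T$ is identified with its short lift, and the straight word has a fixed number of steps. By (7), $q(u_{j+1})=p_{j+1}+O(\delta r)$. The constant does not depend on $j$, because each step cancels the previous error. The second part of (7) keeps all states in $U(x,6dR)$, so the recursion is well defined. Scaling the actions joins $u_j$ to $u_{j+1}$ by a homotopy. Both claims follow from (7), since $p_J=0$. □

*Proof of Theorem 3.* Fix $\delta$ so that the balls of radius $O(\delta r)$ in Lemma 9 lie in $U(x,R/2)$. By Lemma 2, every compact set lies in some $U(x,R)$. Small balls lie in a contractible neighbourhood of $x$, since $f$ is locally Lipschitz.

Let $k\ge2$ and consider a map $S^k\to U(x,R)$. Its composition with $q$ lifts, so Lemma 9 moves it into $U(x,R/2)$. After finitely many halvings it is null-homotopic. Thus $\pi_k(\mathcal P)=0$.

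Next, let a closed curve in $U(x,\rho)$ bound a disc in $U(x,R)$ with $R\ge M\rho/\delta$. The lift exists on the disc and can be chosen to be $O(\delta r)$ on its boundary. By Lemma 9, the curve bounds a disc in $U(x,R/2)$. Iterating, a closed curve in $U(x,\rho)$ that is contractible in $\mathcal P$ is contractible in $U(x,C_1\rho)$, where $C_1:=M/\delta$.

Let $G_\rho\subset\pi_1(\mathcal P,x)$ consist of the classes of closed curves in $U(x,\rho)$. Apply Lemma 8 at $R=C_1\rho$ with a smaller $\delta$, and hence a smaller $\varepsilon_0$, chosen so that the balls of radius $O(\delta r)$ lie in $U(x,\rho/2)$. By the previous paragraph, the new map $q$ induces a well-defined homomorphism $G_\rho\to\Gamma$. By Lemma 9, its kernel lies in $G_{\rho/2}$.

The group $G_\rho$ is trivial for small $\rho$. Subgroups of poly-$\mathbb Z$ groups are poly-$\mathbb Z$, and so are their extensions by finitely generated free abelian groups. By induction, every $G_\rho$ is poly-$\mathbb Z$. Finally, Lemma 6 moves every closed curve at $x$ into a fixed $F_{2t}$, which lies in a ball by Lemma 5. So $\pi_1(\mathcal P,x)=G_\rho$ for some $\rho$. □

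## C EXAMPLES

**Example 1** (Torus bundles). For $A\in SL_k(\mathbb Z)$, let $\mathcal P$ be the quotient of $\mathbb R\times(\mathbb R^k/\mathbb Z^k)$ by $(x,y)\sim(x+1,Ay)$. Choose a smooth $H\colon\mathbb R\to GL_k(\mathbb R)$ with $H(x+1)=AH(x)$. For $0<\kappa\le1$ and a box of actions, put
$$f\bigl((x,y),(a,b)\bigr):=\bigl(x+a,\ y+H(x)b/\kappa\bigr).$$
A word with net action zero and effort $t$ restores $x$. The error in $y$ can always be repaired with effort $O(\kappa)$, and with effort $O(t^2)$ if $t\le1$. Hence $\varepsilon_f=O(\sqrt\kappa)$.

Now let $k=1$ and let $H$ take the values $1$ and $2$. On the universal cover, apply a total of $b=2n$ where $H=1$, a total of $b=-n$ where $H=2$, and return. This loop has net action of norm $n$ and effort $3n+O(1)$. So every full pair on the cover has defect at least $\frac13$.

The next two examples are built from a one-form $\omega$ on $\mathbb R^2$ with values in $\mathbb R^N$. On $\mathcal P=\mathbb R^2\times\mathbb R^N$, put
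$$f\bigl((x,y),(a,b)\bigr):=\Bigl(x+a,\ y+b+\int_{[x,x+a]}\omega\Bigr).$$
A word with net action zero shifts $y$ by the integral of $\omega$ around a closed polygon.

**Example 2** (Pairs of actions do not suffice). Let $N=1$ and let $\mathcal A$ be the box. Let $\vartheta$ be the polar angle and $\tau(x)$ the distance from $x$ to the unit circle. Put $\omega:=\kappa\,\phi(\tau(x))\,d\vartheta$, where $\phi(\tau):=\min\{M,\log\log(1/\tau)\}$ for $\tau<1/e$ and $\phi:=0$ otherwise.

Two actions differ from their sum by the integral of $\omega$ around a triangle, say of perimeter $h$. We claim that this integral is $O(\kappa h)$, uniformly in $M$. On any line, the set where $\tau(x)\le\tau$ has length $O(\sqrt\tau)$, which settles $h\ge1/100$. For a smaller triangle that meets the support, $d\vartheta$ is exact nearby, so we may subtract a constant from $\phi$. If the triangle has distance at least $h$ from the circle, then $\phi$ varies on it by $O(1)$. Otherwise $\phi$ is within $O(1)$ of $\phi(h)$ wherever $\tau(x)\ge h^4$, and the remaining part contributes $O(\kappa h^2\log\log(1/h))$.

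A fine polygon inscribed in the circle, however, shifts $y$ by $2\pi\kappa M$. Cancelling this shift with the last actuator gives a loop, so $\eta_f\ge\lambda_f\ge\kappa M/(1+\kappa M)$. This tends to $1$ as $M\to\infty$.

**Example 3** (Euclidean actions). Let $\mathcal A$ be the Euclidean ball, and let $\omega$ have the complex components
$$\omega_k:=\kappa\,e^{2\pi ik\cdot x}\,\frac{k_1\,dx_2-k_2\,dx_1}{\|k\|_2^2},\qquad k\in\mathbb Z^2,\ 0<\|k\|_2\le n,$$
so that $d$ is of order $n^2$. By Stokes' theorem, their integrals around a closed polygon are $2\pi i\kappa$ times Fourier coefficients of its periodized winding number. The total variation of that function on the torus is at most the length of the polygon. The Sobolev–Poincaré inequality and Parseval's identity give $\varepsilon_f=O(\kappa)$.

Let a chart with gain $I$ have defect $\eta\le\frac12$, and let $g_2$ denote its last $N$ real coordinates. Apply a translation-invariant mean in $y$ to the bounded functions $g_2(x,y)-g_2(0,y)$ and $g_2(x,y+b)-g_2(x,y)$. This gives a Lipschitz map $G(x)$ and a linear map $b\mapsto Lb$ that does not depend on $x$, with $\|L-I\|\le\eta$ and $\|dG+L\omega\|\le\eta$. Thus $\omega$ is within $2\eta$ of the differential of a Lipschitz map.

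Each $\omega_k$ is the rotated differential of a bounded function. It is therefore orthogonal, in the mean over large squares, to the differential of every Lipschitz function. Comparing mean squares gives
$$8\eta^2\ge\kappa^2\sum_{0<\|k\|_2\le n}\|k\|_2^{-2},$$
and the sum is of order $\log n$. For small $\kappa$, the ratio $\eta_f/\varepsilon_f$ is hence at least a constant times $\sqrt{\log d}$.
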